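# On the Sharp Step Size of Gradient Tracking with Local Updates over Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a step gradient tracking with local updates (LU-GT) can take on a random network. The costs are $L$-smooth and possibly non-convex, their average is bounded below, and gradients are exact. The mixing matrices are i.i.d., symmetric, doubly stochastic and positive semidefinite, and their mean has spectral gap at least $p$. Standard analyses need a step of order $p^2/L$. With $\ell=1+\ln(1/p)$, we prove that the unmodified method converges with a total step per round of order $p/(L\sqrt\ell)$. We also prove that the logarithm is necessary in the worst case. Above a constant multiple of this step, the method can stall for any prescribed number of rounds on a sufficiently large instance, even with a strongly convex average cost. At high accuracy, for $p\le1/2$ and bounded initial heterogeneity, the worst-case number of rounds therefore scales as $\Theta(\sqrt\ell/p)$ for every number of local updates.

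## I. Introduction

Networks of processors or sensors often have to fit one model to data that stay where they were collected. We consider $n$ agents that solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the smooth, possibly non-convex function $f_i$ is known only to agent $i$.

Gradient tracking (GT) [2]–[5] solves (1) with a constant step size by letting each agent maintain an estimate of the average gradient. On a fixed network with spectral gap $p$, early analyses required a step of order $p^2/L$. Koloskova, Lin and Stich [6] and Alghunaim and Yuan [7] improved this to order $p/L$ for positive semidefinite mixing matrices. Their arguments use the spectral decomposition of one fixed matrix, as does the recent study of gradient noise in [8].

Local updates are a common way to save communication [9], [10]. Nguyen, Alghunaim, Yuan and Uribe [1] introduced LU-GT and analyzed it as GT on a network that switches between a fixed matrix and the identity. They pointed to general time-varying networks as an extension, and asked for explicit relations between topology and local updates. Later work treats stochastic gradients [11], similar costs [12] and performance estimation [13] on fixed networks.

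In [1], all agents skip communication together, so the mixing matrices commute. This property is lost when agents decide separately when to communicate, when links fail, or when pairs gossip at random [14]. GT still converges on such networks [15]–[17], but the explicit non-convex bounds known to us scale as $p^{-2}$; see [17]. The recent papers [18], [19] study gradient noise under more general window-mixing conditions. A nearly linear dependence on $1/p$ is possible if one changes the algorithm by inserting many gossip steps between gradient evaluations [20]. We ask what GT itself achieves.

Our contributions, all for exact gradients and symmetric positive semidefinite mixing, are the following.

- LU-GT converges on i.i.d. networks with a total step per round of order $p/(L\sqrt\ell)$. Convergence is linear under the Polyak–Łojasiewicz (PL) condition. Both results extend to correlated networks whose conditional mean Laplacians remain comparable.
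- This step is sharp over the class of i.i.d. networks. In particular, the fixed-network step $p/L$ does not carry over.
- At high accuracy, we obtain the worst-case non-convex round complexity up to absolute constants, for every number of local updates.

Half-order time derivatives, which drive our upper bound, are a classical tool for parabolic equations with time-dependent coefficients [21]. The lower bound uses a multiscale curve of the Weierstrass–Assouad type [22] and the extension formula of [23].

Section II states the results and Section III sets up the analysis. Section IV proves convergence, and Section V proves the lower bounds.

## II. Assumptions, Algorithm and Main Results

Write $\mathbf x=\mathrm{col}\{x_i\}$, $\bar x=\frac1n\sum_ix_i$, $\bar{\mathbf x}=\mathbf 1\otimes\bar x$ and $\nabla\mathbf f(\mathbf x)=\mathrm{col}\{\nabla f_i(x_i)\}$. Matrices of size $n\times n$ act blockwise on stacked vectors. Let $P=I-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

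> **Algorithm 1 (LU-GT).** Choose $\gamma>0$ and an integer $T\ge1$. Set $\mathbf x^0=\mathbf 1\otimes x^0$ and $\mathbf y^0=\nabla\mathbf f(\mathbf x^0)$. In round $r=0,1,\dots$:
>
> 1. Set $\mathbf x^{r,0}=\mathbf x^r$. For $j=0,\dots,T-1$, compute
> $\mathbf x^{r,j+1}=\mathbf x^{r,j}-\gamma\big(\mathbf y^r+\nabla\mathbf f(\mathbf x^{r,j})-\nabla\mathbf f(\mathbf x^r)\big)$.
> 2. Set $\mathbf x^{r+1}=W_r\mathbf x^{r,T}$.
> 3. Set $\mathbf y^{r+1}=W_r\big(\mathbf y^r+\nabla\mathbf f(\mathbf x^{r+1})-\nabla\mathbf f(\mathbf x^r)\big)$.

**Remark 1.** This is the recursion of [1], with $\gamma$ the product of its two step sizes and with communication placed last in each period. For $T=1$ it is adapt-then-combine GT [2]. We call $h=\gamma T$ the *step per round*.

Let $\mathcal F_r$ be the $\sigma$-field generated by $W_0,\dots,W_{r-1}$.

**Assumption 1 (Network).** Each $W_r$ is symmetric, doubly stochastic and positive semidefinite. There are $p\in(0,1]$, $\beta\ge1$ and a deterministic symmetric matrix $H$ such that, for all $r$,
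$$pP\preceq H\preceq \mathbb E[I-W_r\mid\mathcal F_r]\preceq\beta H .$$

**Assumption 2 (Costs).** Each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.

**Remark 2.** For i.i.d. matrices one takes $H=I-\mathbb EW_0$ and $\beta=1$. Pairwise gossip is an example. For two others, fix an admissible matrix $W$ with gap $p_0$ and move the weights of inactive links to the diagonal.

- Suppose each agent independently communicates with probability $q$, and otherwise continues its local updates. Then $p=q^2p_0$ and $\beta=1$.
- Suppose each link is active with conditional probability in $[q,\beta q]$ given the past, as with Markov link failures. Then $H=q(I-W)$ and $p=qp_0$.

Define
$$\ell=1+\ln(1/p),\qquad \Delta=f(x^0)-f^*,\qquad \zeta^2=\tfrac1n\|P\nabla\mathbf f(\mathbf x^0)\|^2,$$
$$\mathcal E_R=\frac1R\sum_{r=0}^{R-1}\mathbb E\Big[\|\nabla f(\bar x^r)\|^2+\frac{L^2}{n}\|P\mathbf x^r\|^2\Big].$$

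**Theorem 1 (Convergence).** Let Assumptions 1 and 2 hold, and let
$$h\le\frac{p}{400\,\beta L\sqrt\ell}.$$
Then, for all $T,R\ge1$,
$$\mathcal E_R\le\frac{3\Delta}{hR}+\frac{450L^2h^2\zeta^2}{p^3R}.\tag{2}$$
If also $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $\mu\in(0,L]$, then
$$\mathbb Ef(\bar x^R)-f^*\le\frac{C}{\mu h}\Big(1-\frac{\mu h}{C}\Big)^R\Big(\Delta+\frac{h\zeta^2}{p}\Big).\tag{3}$$

**Theorem 2 (Sharpness).** There is an absolute constant $C_0$ with the following property. Let $p\in(0,1]$, $L,\gamma>0$ and $T,R\ge1$ satisfy
$$C_0\,p/\sqrt\ell\le Lh\le1 .$$
Then there is an instance satisfying Assumptions 1 and 2, with i.i.d. matrices and $\beta=1$, such that:

- $f$ is $(L/5)$-strongly convex, $\|\nabla f(x^0)\|=1$ and $\zeta=p^{-3}$;
- with probability at least $1/2$, $\|\nabla f(\bar x^r)\|\ge1/2$ for all $r\le R$.

The number of agents and the dimension depend on $p$ and $R$.

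If $Lh>1$ and $C_0p/\sqrt\ell\le1$, Theorem 2 applies with the smaller smoothness constant $1/h$ in place of $L$.

**Corollary 3 (Round complexity).** Fix $p\in(0,1/2]$, $L,\Delta_0>0$ and $0<\epsilon^2\le p^6L\Delta_0/320$. Consider all instances with i.i.d. matrices that satisfy Assumptions 1 and 2 with $\beta=1$, $\Delta\le\Delta_0$ and $\zeta^2\le L\Delta_0$. For every $T$, the least $R$ for which one step size $\gamma$ gives $\mathcal E_R\le\epsilon^2$ on all these instances is
$$\Theta\Big(\frac{L\Delta_0}{\epsilon^2}\cdot\frac{\sqrt{1+\ln(1/p)}}{p}\Big).$$
The implied constants are absolute.

**Remark 3.** Uniform pairwise gossip on a ring has $p=\Theta(n^{-3})$. A $p^{-2}$ bound gives a network factor $n^6$, whereas Theorem 1 gives $n^3\sqrt{\log n}$.

## III. Preliminaries

**Idea of the proof.** The usual argument bounds the effect of the tracker on the disagreement by $h/p$, and the reverse effect by $L/p$. Their product forces $h\lesssim p^2/L$. On a fixed network the second effect is only $O(L)$, because successive gradient differences cancel. Random mixing spoils this cancellation.

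We show that the remainder is controlled by half a time derivative of the gradients. This regularity passes through Lipschitz maps, so it suffices to establish it for the iterates. Their disagreement moves diffusively, and each dyadic time scale below $1/p$ contributes a bounded amount. Summing over these scales produces $\ell$.

**Transformation of Algorithm 1.** The displacement $\mathbf u^r=\mathbf x^{r,T}-\mathbf x^r$ is $\mathcal F_r$-measurable. Double stochasticity gives
$$\bar x^{r+1}=\bar x^r+\bar u^r,\qquad P\mathbf x^{r+1}=W_r(P\mathbf x^r+P\mathbf u^r),\qquad \bar y^r=\frac1n\sum_i\nabla f_i(x_i^r).\tag{4}$$
The number $b=\max_{j\le T}\|\mathbf x^{r,j}-\mathbf x^r\|$ satisfies $b\le h(\|\mathbf y^r\|+Lb)$. For $Lh\le1/4$ this gives $b\le\frac43h\|\mathbf y^r\|$, and hence
$$\|\mathbf u^r\|^2\le2h^2\|\mathbf y^r\|^2,\qquad \|\mathbf u^r/h+\mathbf y^r\|^2\le2L^2h^2\|\mathbf y^r\|^2.\tag{5}$$

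Let $N_r=I-W_r$, $H_r=\mathbb E[N_r\mid\mathcal F_r]$ and $\|\mathbf a\|_B^2=\langle\mathbf a,B\mathbf a\rangle$. Since $0\preceq W_r\preceq I$,
$$\|W_r\mathbf a\|^2\le\|\mathbf a\|^2-\|\mathbf a\|_{N_r}^2,\qquad\|N_r\mathbf a\|^2\le\|\mathbf a\|_{N_r}^2.\tag{6}$$
All these matrices preserve $\mathcal H=\operatorname{range}P$. So does $H$, whose eigenvalues on $\mathcal H$ lie in $[p,1]$.

**Norms on sequences.** A sequence is *adapted* if its $r$-th term is $\mathcal F_r$-measurable. We extend sequences in $\mathcal H$, and the sequence $\mathbf u$, by zero to $r<0$. Set $(D_m\mathbf z)^r=\mathbf z^{r+m}-\mathbf z^r$ and
$$\|\mathbf z\|_\Sigma^2=\sum_{r\in\mathbb Z}\mathbb E\|\mathbf z^r\|^2,\qquad[\mathbf z]^2=\sum_{m\ge1}\frac{\|D_m\mathbf z\|_\Sigma^2}{m^2}.$$
The second quantity measures half a derivative. For $|\omega|\le\pi$, $\nu\in(0,1]$ and $s=|e^{i\omega}-1|$,
$$\sum_{m\ge1}\frac{|e^{im\omega}-1|^2}{m^2}=\pi|\omega|-\frac{\omega^2}2\ge s,\qquad|e^{i\omega}-1+\nu|\ge\max\{\nu,s/2\}.\tag{7}$$
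The identity is a standard Fourier series. The last bound follows from two applications of the triangle inequality.

## IV. Analysis on Convergence of Algorithm 1

Assumptions 1 and 2 hold throughout this section. Lemma 4 shows that the disagreement moves diffusively. Lemma 5 bounds the response of the tracker, and Lemma 6 combines the two.

**Lemma 4.** Let $\mathbf z^{r+1}=W_r(\mathbf z^r+\mathbf u^r)$, where $\mathbf z^0\in\mathcal H$ is deterministic and $\mathbf u$ is any adapted sequence in $\mathcal H$. If $\|\mathbf z^0\|^2+\|\mathbf u\|_\Sigma^2/p\le S^2<\infty$, then for all $m\ge1$,
$$\|\mathbf z\|_\Sigma\le2S/\sqrt p,\qquad\|D_m\mathbf z\|_\Sigma\le10\sqrt{\beta m}\,S.$$

*Proof.* Put $\mathbf a^r=\mathbf z^r+\mathbf u^r$. Young's inequality gives
$$\|\mathbf a^r\|^2-\|\mathbf z^r\|^2\le2\langle\mathbf a^r,\mathbf u^r\rangle\le\tfrac12\|\mathbf a^r\|_{H_r}^2+\tfrac2p\|\mathbf u^r\|^2 .$$
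Combine this with (6), take expectations and sum to obtain
$$\mathcal D:=\sum_{r\ge0}\mathbb E\|\mathbf a^r\|_{H_r}^2\le2\|\mathbf z^0\|^2+\tfrac4p\|\mathbf u\|_\Sigma^2\le4S^2 .$$
The middle bound yields $\|\mathbf z\|_\Sigma^2\le\|\mathbf z^0\|^2+\mathcal D/p\le4S^2/p$.

For the second claim, write
$$\mathbf z^{r+1}=(I-H)\mathbf z^r+H^{1/2}\boldsymbol\phi^r+\boldsymbol\xi^r,$$
where
$$\boldsymbol\phi^r=H^{-1/2}\big[(I-H)\mathbf u^r-(H_r-H)\mathbf a^r\big],\qquad\boldsymbol\xi^r=(H_r-N_r)\mathbf a^r .$$
Since $0\preceq H_r-H\preceq\beta H$, we have $\|H^{-1/2}(H_r-H)\mathbf a\|^2\le\beta\|\mathbf a\|_{H_r}^2$. Thus $\|\boldsymbol\phi\|_\Sigma\le S+\sqrt{\beta\mathcal D}\le3\sqrt\beta S$. The $\boldsymbol\xi^r$ are martingale differences, and $\|\boldsymbol\xi\|_\Sigma^2\le\mathcal D$ by (6).

Split $\mathbf z=\mathbf z'+\mathbf z''$, where $\mathbf z'$ is the response to $\boldsymbol\phi$ and $\mathbf z''$ is the response to $\mathbf z^0$ and $\boldsymbol\xi$. Consider an eigenspace of $H$ with eigenvalue $\nu$. By (7), the squared Fourier multiplier from $\boldsymbol\phi$ to $D_m\mathbf z'$ is
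$$\frac{\nu|e^{im\omega}-1|^2}{|e^{i\omega}-1+\nu|^2}\le\frac{\nu\cdot2ms}{\nu\cdot s/2}=4m .$$
Parseval's identity, applied to each sample path, gives $\|D_m\mathbf z'\|_\Sigma\le6\sqrt{\beta m}\,S$.

On the same eigenspace the impulse response is $k_j=\lambda^j1_{\{j\ge0\}}$, with $\lambda=1-\nu$. It satisfies
$$\sum_{j\in\mathbb Z}(k_{j+m}-k_j)^2=\frac{2(1-\lambda^m)}{1-\lambda^2}\le2m.$$
The contributions of $\mathbf z^0,\boldsymbol\xi^0,\boldsymbol\xi^1,\dots$ are orthogonal in expectation. Hence $\|D_m\mathbf z''\|_\Sigma^2\le2m(\|\mathbf z^0\|^2+\mathcal D)\le10mS^2$. Adding the two bounds proves the claim. ∎

**Lemma 5.** Let $\mathbf e$ be an adapted sequence in $\mathcal H$ with $\|\mathbf e\|_\Sigma<\infty$. If $\mathbf v^0=\mathbf e^0$ and $\mathbf v^{r+1}=W_r(\mathbf v^r+\mathbf e^{r+1}-\mathbf e^r)$, then
$$\|\mathbf v\|_\Sigma\le2\|\mathbf e\|_\Sigma+8\sqrt{\beta/p}\;[\mathbf e].$$

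Note that $\mathbf e^{r+1}$ may depend on $W_r$.

*Proof.* Put $\boldsymbol\delta=D_1\mathbf e$, so that $\|\boldsymbol\delta\|_\Sigma\le[\mathbf e]$. Define the adapted reference sequence $\mathbf b^0=\mathbf e^0$, $\mathbf b^{r+1}=(I-H)\mathbf b^r+\boldsymbol\delta^r$. The multiplier from $\mathbf e$ to $\mathbf b$ has modulus $s/|e^{i\omega}-1+\nu|$. By (7) this is at most $2$, and $\nu$ times its square is at most $2s$. Therefore
$$\|\mathbf b\|_\Sigma\le2\|\mathbf e\|_\Sigma,\qquad\|H^{1/2}\mathbf b\|_\Sigma^2\le2[\mathbf e]^2.\tag{8}$$

Let $\mathbf c=\mathbf v-\mathbf b$ and $\mathbf q=\mathbf b+\boldsymbol\delta$. Dropping the index $r$ on the right,
$$\mathbf c^{r+1}=\mathbf c-N(\mathbf c+\mathbf q)+H\mathbf b,\qquad\mathbf c^0=0 .$$
By (6) and Young's inequality,
$$\begin{aligned}
\|\mathbf c-N(\mathbf c+\mathbf q)\|^2&\le\|\mathbf c\|^2-\|\mathbf c\|_N^2+\|\mathbf q\|_N^2,\\
2\langle\mathbf c,H\mathbf b\rangle&\le\tfrac14\|\mathbf c\|_H^2+4\|\mathbf b\|_H^2,\\
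2|\langle N(\mathbf c+\mathbf q),H\mathbf b\rangle|&\le\tfrac14\|\mathbf c\|_N^2+\|\mathbf q\|_N^2+5\|\mathbf b\|_H^2 .
\end{aligned}$$
Together with $\|H\mathbf b\|^2\le\|\mathbf b\|_H^2$, these give
$$\|\mathbf c^{r+1}\|^2\le\|\mathbf c\|^2-\tfrac34\|\mathbf c\|_N^2+\tfrac14\|\mathbf c\|_H^2+2\|\mathbf q\|_N^2+10\|\mathbf b\|_H^2 .$$
Since $\mathbf b$ and $\mathbf c$ are adapted, $\mathbb E\|\mathbf c\|_N^2\ge\mathbb E\|\mathbf c\|_H^2$ and $\mathbb E\|\mathbf q\|_N^2\le2\beta\,\mathbb E\|\mathbf b\|_H^2+2\,\mathbb E\|\boldsymbol\delta\|^2$. Summing over $r$ and using (8),
$$\tfrac p2\|\mathbf c\|_\Sigma^2\le14\beta\|H^{1/2}\mathbf b\|_\Sigma^2+4\|\boldsymbol\delta\|_\Sigma^2\le32\beta[\mathbf e]^2 .$$
The triangle inequality completes the proof. ∎

For the rest of this section we allow any deterministic start $(\mathbf x^0,\mathbf y^0)$ that satisfies the last identity in (4), and put $\Delta=f(\bar x^0)-f^*$. Fix $R$ and set $\mathbf u^r=0$ for $r\ge R$, so that only steps 2 and 3 continue. This does not affect the first $R$ rounds. Define
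$$\Lambda=\beta L\sqrt\ell,\qquad S^2=\|P\mathbf x^0\|^2+\|\mathbf u\|_\Sigma^2/p .$$
The number $S$ is finite because each iterate is bounded by a deterministic constant.

**Lemma 6 (Tracking inequality).** $\ \|P\mathbf y\|_\Sigma\le\big(2\|P\mathbf y^0\|+120\Lambda S\big)/\sqrt p$.

*Proof.* Let $\mathbf e^r=P\big(\nabla\mathbf f(\mathbf x^r)-\nabla\mathbf f(\bar{\mathbf x}^r)\big)$, with $\mathbf x^r=\bar{\mathbf x}^0$ for $r<0$. By (4) and Lemma 4, $\|\mathbf e\|_\Sigma\le2LS/\sqrt p$. For $m\le1/p$, smoothness gives
$$\|D_m\mathbf e\|_\Sigma\le L\|D_mP\mathbf x\|_\Sigma+2Lm\|\mathbf u\|_\Sigma\le12L\sqrt{\beta m}\,S .$$
For $m>1/p$ we use $\|D_m\mathbf e\|_\Sigma\le2\|\mathbf e\|_\Sigma$. Since $\sum_{m\le1/p}m^{-1}\le\ell$ and $\sum_{m>1/p}m^{-2}\le2p$,
$$[\mathbf e]^2\le(144\beta\ell+32)L^2S^2\le14^2\beta\ell L^2S^2 .$$
The sequence $\mathbf v$ of Lemma 5 thus satisfies $\|\mathbf v\|_\Sigma\le116\Lambda S/\sqrt p$.

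The remainder $P\mathbf y-\mathbf v$ obeys the recursion of Lemma 4. It starts at $P\mathbf y^0-\mathbf e^0$, and its input is $P\big(\nabla\mathbf f(\bar{\mathbf x}^{r+1})-\nabla\mathbf f(\bar{\mathbf x}^r)\big)$. By (4), this input is $\mathcal F_r$-measurable and has norm at most $L\|\mathbf u^r\|$. Hence $\|P\mathbf y-\mathbf v\|_\Sigma\le2\big(\|P\mathbf y^0\|+\sqrt2LS\big)/\sqrt p$, and the claim follows. ∎

**Proof of Theorem 1.** Let $\theta=Lh/p\le1/400$ and $\Psi^r=\frac1n\big(\|P\mathbf y^r\|^2+3600\Lambda^2\|P\mathbf x^r\|^2\big)$. With sums over $0\le r<R$, set
$$G=\sum\mathbb E\|\nabla f(\bar x^r)\|^2,\qquad Z=\frac{L^2}n\sum\mathbb E\|P\mathbf x^r\|^2,\qquad Y=\frac1n\sum\mathbb E\|\mathbf y^r\|^2 .$$
By (5), $S^2\le\|P\mathbf x^0\|^2+2h^2nY/p$. Lemma 4 then gives
$$Z\le\frac{4L^2\|P\mathbf x^0\|^2}{np}+8\theta^2Y.\tag{9}$$
By (4), $\|\bar y^r-\nabla f(\bar x^r)\|^2\le L^2\|P\mathbf x^r\|^2/n$. Squaring the bound of Lemma 6 therefore gives
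$$Y\le2G+2Z+8\Psi^0/p+57600(\Lambda h/p)^2Y.$$
The coefficient of $Y$ on the right is below $1/2$, so
$$Y\le4(G+Z)+16\Psi^0/p.\tag{10}$$

Smoothness and $Lh\le1$ imply
$$f(\bar x^{r+1})\le f(\bar x^r)-\tfrac h2\|\nabla f(\bar x^r)\|^2+\tfrac h2\|\bar u^r/h+\nabla f(\bar x^r)\|^2 .$$
Add and subtract $\bar y^r$ in the last norm, use (5), and sum. This gives $G\le2\Delta/h+2Z+4L^2h^2Y$. With (9),
$$G+Z\le\frac{2\Delta}h+\frac{12L^2\|P\mathbf x^0\|^2}{np}+28\theta^2Y.\tag{11}$$
For the start of Algorithm 1 we have $P\mathbf x^0=0$ and $\Psi^0=\zeta^2$. Substituting (10) into (11), and using $112\theta^2<10^{-3}$, proves (2).

For (3), let $V^r=f(\bar x^r)-f^*+(h/p)\Psi^r$. For every admissible start, (9)–(11) give $G+\sum_{r<R}\mathbb E\Psi^r\le CV^0/h$, uniformly in $R$. The PL condition and $\mu h\le p$ then give $\sum_{r\ge0}\mathbb EV^r\le CV^0/(\mu h)$ for the untruncated algorithm.

The state at round $r$ is itself an admissible start, conditionally on $\mathcal F_r$. The tails $\Sigma_r=\sum_{t\ge r}\mathbb EV^t$ therefore satisfy $\Sigma_r\le\frac C{\mu h}(\Sigma_r-\Sigma_{r+1})$. Hence $\mathbb EV^R\le\Sigma_R\le(1-\mu h/C)^R\Sigma_0$, which proves (3). ∎

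## V. Sharpness of the Analysis

We first prescribe a sequence of gradients that excites all time scales at once. We then show that the resulting iterates are far enough apart for one smooth function to have these gradients. Finally, we turn this function into an instance of (1).

**Lemma 7 (Interpolation).** Let finitely many triples $(v_a,g_a,F_a)$ satisfy, for all $a,b$,
$$\|g_a-g_b\|\le\tfrac\mu8\|v_a-v_b\|,\qquad|F_a-F_b-\langle g_b,v_a-v_b\rangle|\le\tfrac\mu8\|v_a-v_b\|^2 .$$
Then some $\mu$-smooth function $F$ has $\nabla F(v_a)=g_a$ for all $a$.

*Proof.* We use the formula of [23]. Let $q_a^\pm(v)=F_a+\langle g_a,v-v_a\rangle\pm\frac\mu2\|v-v_a\|^2$. With $\delta=\|v_a-v_b\|$ and $v=\frac12(v_a+v_b)+u$, the hypotheses give
$$q_a^+(v)-q_b^-(v)\ge\mu\big(\delta^2/16-\delta\|u\|/8+\|u\|^2\big)\ge0 .$$
Let $\Phi$ be the convex envelope of $\min_aq_a^++\frac\mu2\|\cdot\|^2$. Its conjugate is a maximum of $\frac1{2\mu}$-strongly convex functions, so $\Phi$ is convex and $2\mu$-smooth. Thus $F=\Phi-\frac\mu2\|\cdot\|^2$ is $\mu$-smooth. Each $q_b^-+\frac\mu2\|\cdot\|^2$ is an affine minorant of $\Phi$. Hence $q_b^-\le F\le q_b^+$, which forces $\nabla F(v_b)=g_b$. ∎

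**A reduced system.** Assume the hypotheses of Theorem 2. By taking $C_0$ large, we may assume that $p$ is below any given absolute constant. Let $\rho=1-p$, and let $\tau$ be the power of two with $\frac1{16p}<\tau\le\frac1{8p}$. Then $\rho^{3\tau}\ge1/2$. The *scales* are $m=2,4,8,\dots,\tau/16$, and their number is $K\ge c\ell$.

We will choose i.i.d. matrices $A_r$ and deterministic vectors $g^r$ in the recursion
$$v^{r+1}=\rho A_r(v^r-hw^r),\qquad w^{r+1}=\rho A_r(w^r+g^{r+1}-g^r),\tag{12}$$
which starts at $v^0=0$, $w^0=g^0$. The underlying real Euclidean space $E$ has the following coordinates, where $Q$ and $M$ are large integers.

- For each scale $m$ and each $a\in\{0,\dots,R\}$, there are $Q$ *cells of type* $(m,a)$. A cell has $m$ *hub* coordinates and $M$ *leaves*, all complex. Their values are given below in units of $(\tau Q)^{-1/2}$.
- There are also $Q$ real *seeds*, whose values are given in units of $p^{-3}Q^{-1/2}$.

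To draw $A_r$, choose one leaf uniformly and independently in each cell. On the hub and this leaf, $A_r$ is the mean of the $m$ pairwise averagings between the leaf and one hub coordinate. Every other leaf, and every seed, is independently *erased* (multiplied by zero) with probability $p$, and is otherwise unchanged. Thus $2A_r-I$ is a convex combination of signed permutation matrices that are involutions.

For a cell of type $(m,a)$, let $\lambda=\rho(1-\frac1{2m})$, so that $\frac1{2m}\le1-\lambda\le\frac1m$. Let $\psi_r=e^{2\pi i(r-a)/m}$ for $a\le r<a+\tau$, and $\psi_r=0$ otherwise. On each of its hub coordinates set
$$g^r=\psi_{r-1}+(1-\lambda)\sum_{j<r-1}\psi_j,\qquad\text{so that}\qquad g^{r+1}-g^r=\psi_r-\lambda\psi_{r-1}.\tag{13}$$
Set $g^r=0$ on leaves and $g^r=1$ on seeds.

**The trajectory.** Suppose no leaf is chosen twice in the first $R$ rounds. Each chosen leaf then has value zero just before it is chosen. So $\rho A_r$ multiplies the common hub value by $\lambda$, and gives the chosen leaf $\rho/2$ times that value. For $\vartheta\in[0,1]$, the point $v^r-\vartheta hw^r$ has the following coordinates.

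- *Hubs.* By (13), $w^r=\lambda\psi_{r-1}$. The hub value therefore has modulus at most $h/(1-\lambda)\le2mh$.
- *Leaves.* Consider a leaf chosen in round $j<r$ and not erased since. With age $\alpha=r-j-1$, its value is within $mh$ of $-h(\alpha+\vartheta)\rho^{\alpha+1}\psi_j/2$. Call it *live* if $\psi_j\ne0$.
- *Seeds.* A seed has value $-h(r+\vartheta)\rho^r$ if it has never been erased, and zero otherwise.

Every leaf that is not live has modulus at most $mh$. A live leaf of age in $[\tau,3\tau)$ has modulus at least $h\tau/4-mh$. Two such values differ by at least
$$h\tau/4-2mh\ge h\tau/8.\tag{14}$$

Call a history of $R$ rounds *good* if no leaf is chosen twice and the following hold for all $r\le R$:

- the fraction of seeds never erased before round $r$ is within $p/8$ of $\rho^r$;
- for each type $(m,a)$, the number of live leaves divided by $Q$ is within $p/8$ of $\sum_{a\le j<\min\{a+\tau,r\}}\rho^{r-j-1}$.

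Given that no leaf repeats, these are finitely many averages of $Q$ independent bounded variables, each compared with its mean. Their laws do not depend on $M$. Choosing first $Q$ and then $M$ large makes a history good with probability at least $1/2$.

Let $\mathcal S_r$ be the finite set of all points $v^r-j\gamma w^r$, $0\le j<T$, over all good histories.

**Lemma 8.** Let $0\le s<t\le R$, $k=\min\{t-s,\tau\}$ and $v\in\bigcup_r\mathcal S_r$. Then
$$\|g^t-g^s\|^2\le Ck,\qquad|\langle g^t-g^s,v\rangle|\le Ch\tau k,\qquad\operatorname{dist}(\mathcal S_s,\mathcal S_t)^2\ge2^{-13}K(h\tau)^2k .$$

The factor $K$ appears only in the last bound. It is the source of the logarithm in Theorem 2.

*Proof.* The vector $g^t-g^s$ is supported on hubs. Write $g^r_{m,a}$ for the scalar in (13). Partial sums of $\psi$ have modulus at most $m/2$, and the full sum is zero because $m$ divides $\tau$. Hence $|g^r_{m,a}|\le3/2$, and $g^r_{m,a}=0$ unless $a<r\le a+\tau$. Its increments have modulus at most $8/m$, except for two jumps at $r=a$ and $r=a+\tau$.

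For fixed $m$, at most $2\tau$ values of $a$ give a nonzero difference, and at most $2(t-s)$ have a jump in $[s,t)$. Therefore, for $q=1,2$,
$$\sum_a|g^t_{m,a}-g^s_{m,a}|^q\le C\tau\min\{1,k/m\}^q+Ck .$$
The hubs of one type carry total weight $m/\tau$. Summing over the dyadic scales gives
$$\|g^t-g^s\|^2\le C\sum_m\Big(\min\{m,k^2/m\}+\frac{km}\tau\Big)\le Ck,$$
$$|\langle g^t-g^s,v\rangle|\le C\sum_m\frac m\tau\cdot mh\cdot\frac{\tau k}m\le Ch\tau k .$$

For the distance, take a point of $\mathcal S_s$ and a point of $\mathcal S_t$, possibly from different good histories. There are four cases.

*Case $s\ge3\tau$.* Consider the $K\tau$ types with $s-3\tau<a\le s-2\tau$. At time $s$, their live leaves have ages in $[\tau,3\tau)$. For each such type, the live count of the first point exceeds that of the second by at least
$$Q\Big(\frac\tau2(1-\rho^k)-\frac p4\Big)\ge Q\Big(\frac{\tau pk}4-\frac p4\Big)\ge\frac{Qk}{128}.$$
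So at least this many leaves are live in the first point and not in the second. By (14), the squared distance is at least
$$K\tau\cdot\frac{Qk}{128}\cdot\frac{(h\tau/8)^2}{\tau Q}=2^{-13}K(h\tau)^2k .$$

*Case $s=0$, $t\ge3\tau$.* The first point vanishes on all leaves. In the second, each type with $t-3\tau<a\le t-2\tau$ has at least $Q(\tau/2-p/8)\ge Qk/128$ live leaves, of ages in $[\tau,3\tau)$. The same bound follows.

*Case $1\le s<3\tau$.* A fraction at least $\rho^sp-p/4\ge p/4$ of the seeds have modulus at least $h/2$ in the first point and vanish in the second. The squared distance is at least $h^2p^{-5}/16$.

*Case $s=0$, $t<3\tau$.* All seeds of the first point are equal. In the second, the seeds take two values at least $h/2$ apart, each on a fraction at least $p/2$. The squared distance is at least $h^2p^{-5}/32$.

The last two bounds suffice because $K\tau^3\le p^{-5}$. ∎

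**Proof of Theorem 2.** Let $\mu=L/5$.

*The function.* Define scalars $z^{r,j}$ by
$$z^{0,0}=0,\qquad z^{r,j+1}=z^{r,j}-\gamma\big(1_{\{r=0\}}+2\mu z^{r,j}\big),\qquad z^{r+1,0}=z^{r,T}.$$
Since $2\mu h\le2/5$, they all lie in $[-h,0]$.

For $r\le R$, let *class $r$* consist of the points $(v^r-j\gamma w^r,z^{r,j})\in E\times\mathbb R$, over all $j<T$ and all good histories. Add all the points $(0,z^{r,0})$, $r\le R$, to class $0$. Because $0\in\mathcal S_0$, the distance bound of Lemma 8 holds between classes.

To a point $\hat v$ of class $r$, assign the gradient $\hat g^r=(g^r,1_{\{r=0\}})$ and the value $\langle\hat g^r,\hat v\rangle$. Within one class, both left-hand sides in Lemma 7 vanish. Between classes $s$ and $t$, they equal $\|\hat g^t-\hat g^s\|$ and $|\langle\hat g^t-\hat g^s,\hat v\rangle|$, where $\hat v$ is one of the two points. By Lemma 8 these are at most $C\sqrt k$ and $Ch\tau k$.

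Both hypotheses of Lemma 7 therefore hold once $\mu h\tau\sqrt K$ exceeds an absolute constant. This is ensured by $Lh\ge C_0p/\sqrt\ell$. Let $F$ be the resulting $\mu$-smooth function, and define on $E\times E\times\mathbb R$
$$\widetilde F(v,v',z)=F(v,z)+2\mu\|v'\|^2+\mu z^2 .$$

*The costs.* Let $\mathcal G$ be the finite group of signed permutations of the real coordinates of $E\times E$. We take one agent for each $U\in\mathcal G$, with
$$f_U(\xi,z)=\widetilde F(U^{-1}\xi,z),\qquad x^0=0 .$$
Each $f_U$ is $5\mu$-smooth. Averaging over $\mathcal G$ turns $2\mu\|v'\|^2$ into $\mu\|\xi\|^2$. So $f$ is the sum of $\mu\|x\|^2$ and a $\mu$-smooth function, and is $\mu$-strongly convex. Since $\sum_UU=0$,
$$\nabla f(0,z^{r,0})=(0,\,1+2\mu z^{r,0}).\tag{15}$$
In particular $\|\nabla f(x^0)\|=1$, and $\zeta=\|g^0\|=p^{-3}$.

*The network.* Extend $A_r$ by the identity on the second copy of $E$. Write $2A_r-I=\sum_\sigma\nu_r(\sigma)\sigma$, where $\nu_r$ is a probability distribution on the involutions in $\mathcal G$, determined by the draw of round $r$. Define
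$$(W_r\mathbf x)_U=\frac\rho2\Big(x_U+\sum_\sigma\nu_r(\sigma)\,x_{U\sigma}\Big)+p\,\bar x .$$
These matrices are i.i.d., symmetric, doubly stochastic and positive semidefinite, and $I-W_r\succeq pP$. Thus Assumption 1 holds with $\beta=1$. Moreover, $W_r$ maps the configuration $x_U=(U\xi,z)$ to $x_U=(U\rho A_r\xi,z)$.

*The run.* Fix a good history. We claim that
$$x_U^r=\big(U(v^r,0),\,z^{r,0}\big),\qquad y_U^r=\big(U(w^r,0),\,1_{\{r=0\}}+2\mu z^{r,0}\big).$$
This holds for $r=0$. If it holds in round $r$, the local steps evaluate $\nabla F$ successively at the points $(v^r-j\gamma w^r,z^{r,j})$, $j<T$, where it equals $\hat g^r$. They therefore move $v^r$ to $v^r-hw^r$. Steps 2 and 3 then reproduce (12), which proves the claim by induction.

Hence $\bar x^r=(0,z^{r,0})$, and (15) gives $\|\nabla f(\bar x^r)\|\ge3/5$ for all $r\le R$. ∎

**Proof of Corollary 3.** The upper bound is (2) with $h=p/(400L\sqrt\ell)$. For the lower bound, suppose that $\gamma$ gives $\mathcal E_R\le\epsilon^2$ on every instance in the class.

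First give all agents the scalar cost $-2\epsilon x+\frac L2\big(x-\frac{\Delta_0}{4\epsilon}\big)_+^2$, with $x^0=0$. Then $\Delta\le\Delta_0$, and Algorithm 1 is gradient descent. The gradient has modulus $2\epsilon$ while $r\le\Delta_0/(8h\epsilon^2)$. Therefore
$$R>1+\frac{\Delta_0}{8h\epsilon^2}.\tag{16}$$
It remains to show that $Lh<8C_0p/\sqrt\ell$.

Suppose $8C_0p/\sqrt\ell\le Lh\le8$. Apply Theorem 2 with $L/8$, and replace each $f_i$ by $(4\epsilon)^2f_i(\cdot/(4\epsilon))$. This multiplies iterates and gradients by $4\epsilon$. The new instance has $\Delta\le320\epsilon^2/L\le\Delta_0$ and $\zeta^2=16\epsilon^2p^{-6}\le L\Delta_0$. Yet $\mathcal E_R\ge2\epsilon^2$, a contradiction.

Suppose $Lh>8$. Take four agents with $x^0=0$, $W_r=I-P/2$, and
$$f_{1,2}(x)=-\tfrac L2x^2\mp\sqrt{L\Delta_0}\,x,\qquad f_3(x)=f_4(x)=\tfrac L2x^2 .$$
By symmetry, $x_2=-x_1$ and $x_3=x_4=0$. Put $a=x_1$, $b=-y_1/L$ and $\kappa=(1+\gamma L)^T-1\ge8$. One round gives
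$$a^+=\tfrac12(a+\kappa b),\qquad b^+=\tfrac12(b+a^+-a).$$
If $0\le a\le4b$, then $b^+\ge b$ and $4b\le a^+\le4b^+$. Initially $a=0$ and $b=\sqrt{\Delta_0/L}$, so $a\ge4\sqrt{\Delta_0/L}$ in all later rounds. Since $R\ge2$ by (16), we get $\mathcal E_R\ge4L\Delta_0>\epsilon^2$, again a contradiction. ∎

## VI. Conclusions

Over i.i.d. symmetric positive semidefinite networks, the largest step per round that is safe for LU-GT on all smooth problems has order $p/(L\sqrt{1+\ln(1/p)})$ as $p\to0$. Uncoordinated communication thus costs a factor of order $\sqrt{\log(1/p)}$ relative to the fixed-network guarantee. At high accuracy, the number of local updates changes the worst-case round complexity by at most a constant factor.

The lower bound uses specially built networks whose size grows with the horizon. We have not determined whether the logarithm is needed for a particular protocol, such as pairwise gossip, or in a fixed dimension. The sharp dependence on $\beta$ is also not addressed.
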